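# On the Sample Complexity of Weakly Learning Decision Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldman, Kearns and Schapire showed that a constant number of examples suffices to predict symmetric functions slightly better than chance, while parity functions on $n$ variables require $\Omega(n)$. We show that the linear lower bound already holds for decision lists when the distribution is arbitrary and unknown. From $o(n)$ random examples, no algorithm can guarantee an inverse-polynomial advantage with even inverse-polynomial probability, whatever its running time and hypotheses. Hence the weak sample complexity of decision lists is $\Theta(n)$. For $k$-decision lists with $k$ fixed it is $\Theta(n^k)$.

For *expected* advantage the lower bound cannot be improved at all: for every fixed $\epsilon>0$, a polynomial-time algorithm obtains inverse-polynomial expected advantage from $\epsilon n$ examples. More precisely, for a constant $\epsilon_0>0$ and $n^{39/40}\le m\le\epsilon_0n$, the best expected advantage from $m$ examples lies between $n^{-O((n/m)^{1/2})}$ and $n^{-\Omega((n/m)^{1/5})}$. In the same expected sense, and ignoring running time, one example suffices if the distribution is known, and $O(n\log\log n/\log n)$ examples and membership queries suffice if it is not.

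## 1 Introduction

This paper asks how many examples are needed before a decision list can be predicted any better than by tossing a coin. As usual in weak learning, accuracy $\frac12+\frac1{p(n)}$ for some polynomial $p$ counts as success, and the algorithm must work for every distribution.

Goldman, Kearns and Schapire [11] found two very different behaviors among classes of Vapnik-Chervonenkis dimension $\Theta(n)$. Symmetric functions can be weakly learned from a constant number of examples by what they call *localization*: the hypothesis predicts on a small region where the label is known, and guesses elsewhere. Parity functions require $\Omega(n)$ examples, even under the uniform distribution and with membership queries.

There is good reason to expect decision lists to behave like symmetric functions. Under every distribution, some subcube of probability $\Omega(1/n)$ has a constant label. A learner who knows the distribution can write down $O(n)$ subcubes that include such a one, and then needs only a single example to beat chance in expectation. Moreover, an inverse-polynomial advantage leaves room to guess any $O(\log n)$ bits, and to exploit any coincidence of inverse-polynomial probability in the sample. A lower bound has to defeat all such strategies.

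We show that decision lists nevertheless require a linear sample. Let $\gamma_n(m)$ be the largest expected correlation with the target that can be guaranteed from $m$ examples.

**Theorem 1** *There are constants $\epsilon_0,C>0$ such that for all sufficiently large $n$:*

*(a) $\gamma_n(m)\le n^{-\epsilon_0(n/m)^{1/5}}$ whenever $n^{39/40}\le m\le\epsilon_0n$;*

*(b) $\gamma_n(m)\ge n^{-C(n/m)^{1/2}}$ whenever $2\le m\le n$.*

*Consequently, $\gamma_n(m(n))\ge n^{-O(1)}$ if and only if $m(n)=\Omega(n)$.*

Part (a) is the main result. It implies that the weak sample complexity of decision lists, as defined in [11], is $\Theta(n)$, the same as for strong learning with fixed accuracy. It also gives the tight bound $\Theta(n^k)$ for $k$-decision lists with $k$ fixed, and an $\Omega(n)$ bound for distribution-free testing of decision lists from random examples.

Part (b) shows that for expected advantage there is no critical constant. Every positive multiple of $n$ suffices, at the price of a larger exponent in the advantage, and no sublinear sample does. Our algorithms for this range use only one label, while the lower bound gives the learner all the labels. These algorithms succeed in expectation, and hence with inverse-polynomial probability. We do not claim that they achieve constant confidence.

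Finally, we show that membership queries give inverse-polynomial expected advantage at a total cost of $o(n)$ examples and queries. Thus queries help asymptotically for decision lists, although they do not for parity.

## 2 Definitions

Labels are $\pm1$. There are $N=2n+1$ *literals*: the variables, their negations, and the constant *true*. For $x\in\{0,1\}^n$, let $L(x)$ be the set of literals true at $x$. A *decision list* $c$ is an ordering of the literals together with a sign for each, and $c(x)$ is the sign of the first literal of $L(x)$. Rules that follow the constant have no effect, so this is Rivest's class [18]. In a *$k$-decision list*, conjunctions of at most $k$ literals take the place of literals. The words "first" and "precedes" refer to the ordering of the target.

We identify a randomized hypothesis with its expected output $h:\{0,1\}^n\to[-1,1]$. For a target $c$ and a distribution $D$, its *edge* is
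$$\operatorname{edge}(h)=\mathrm E_{x\sim D}[c(x)h(x)],$$
so its accuracy is $(1+\operatorname{edge}(h))/2$. Define
$$\gamma_n(m)=\sup_A\ \inf_{c,D}\ \mathrm E[\operatorname{edge}(h)].$$
Here $c$ ranges over decision lists, and $A$ ranges over randomized algorithms that output $h$ from $m$ independent labeled examples. Running time is unrestricted. The function $\gamma_n$ is nondecreasing, since examples can be ignored.

As in [11], a *weak learning algorithm* must, for some polynomial $p$ and all $c,D$, achieve accuracy $\frac12+\frac1{p(n)}$ with probability at least $1-\delta$. The *weak sample complexity* is the number of examples this requires. We regard $0<\delta<1$ as fixed. Constants in statements about weak sample complexity may depend on $\delta$ and $p$.

We use three published results.

**Bounded differences** [14]. If $X$ is a function of $m$ independent arguments, and changing one argument changes $X$ by at most $\Delta$, then $\Pr[X\le\mathrm EX-t]\le\exp(-2t^2/(m\Delta^2))$.

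**Approximate degree** [16]. There is a constant $0<\kappa\le1$ such that no polynomial of degree at most $\kappa\sqrt w$ approximates OR, or equivalently NOR, within $1/3$ everywhere on $\{0,1\}^w$.

**Minimum finding** [10, 1]. A quantum algorithm can find a least entry in a table of $k$ elements of an ordered alphabet, with probability at least $3/4$, using $O(\sqrt k)$ queries. The expected output of a $q$-query quantum algorithm is a linear combination of functions that each depend on at most $2q$ table entries. This is used only to show that a certain polynomial exists. All of our learners are classical.

## 3 Previous Work

A class of Vapnik-Chervonenkis dimension $d$ can be learned to fixed accuracy from $O(d)$ examples [4]. Helmbold and Warmuth [13] studied expected advantage under the name *weak prediction*, and showed that about $2d$ examples suffice for it. The lower bounds for randomized hypotheses in [11] concern random classes and parity under the uniform distribution.

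The closest recent work is in property testing. Blais, Ferreira Pinto and Harms [3] proved that distribution-free testing of halfspaces requires $\Omega(n/\log n)$ random examples. Chen, Ferreira Pinto, Harms, Patel and Servedio [8] improved this to $\Omega(n)$, even on the Boolean cube, by making $o(n)$ labels look random. Their examples contain the binary encoding of a secret weighted sum, and their argument uses the ability of a halfspace to compute that sum. For decision lists, Chen, Fei and Patel [7] used randomly permuted variables to prove a testing lower bound of $\tilde\Omega(\sqrt n)$ that also allows queries. We know of no earlier linear lower bound for weakly learning decision lists.

Our hard target is a blocked version of Beigel's ODD-MAX-BIT function [2]. Podolskii and Proskurin [17] showed that on inputs of Hamming weight at most $w$, degree $\Theta(\sqrt w)$ is where decision lists acquire threshold representations of weight $n^{O(\sqrt w)}$. Lemma 4 is a dual form of this kind of lower bound, in the spirit of Thaler [19] and of the bounded indistinguishability of Bogdanov, Ishai, Viola and Williamson [5]. The last step in our proof of Theorem 1(b) is a version of the upper bound in [17].

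Degree bounds alone do not bound the sample size, because a learner may use an arbitrary function of the whole sample. The main new step, in Section 6, shows that against a suitable distribution every learner with a small linear sample behaves like a low-degree test.

Our algorithms also use the leave-one-out symmetry of Haussler, Littlestone and Warmuth [12], the Dulmage–Mendelsohn structure of maximum matchings [9], and exponential weighting as in the mechanism of McSherry and Talwar [15]. For a related use of ODD-MAX-BIT in bounding small advantages, see Buhrman, Vereshchagin and de Wolf [6].

## 4 Simple Bounds

One additional example turns a correlation of unknown sign into a positive one.

**Lemma 2** *Suppose a procedure outputs $g:\{0,1\}^n\to[-1,1]$. With one more labeled example, one can output a hypothesis whose expected edge is*
$$\mathrm E[\operatorname{edge}(g)^2]\ \ge\ (\mathrm E|\operatorname{edge}(g)|)^2.$$

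**Proof:** Given a fresh example $(x',y')$, output $h(x)=y'g(x')g(x)$. Conditioned on $g$, its expected edge is $\operatorname{edge}(g)^2$. ∎

In particular, if $m$ examples always give edge at least $\eta$ with probability at least $\beta$, then $\gamma_n(m+1)\ge\beta\eta^2$. Upper bounds on $\gamma_n$ therefore apply to the model of [11].

Call a set $Q$ *pure* if $c$ is constant on it. Its indicator then satisfies $|\operatorname{edge}(1_Q)|=D(Q)$. The following variant of Rivest's greedy argument shows that no single distribution can witness Theorem 1(a).

**Theorem 3** *If $D$ is known, one example gives expected edge at least $1/(4N^3)$ for every decision list.*

**Proof:** Let $V$ initially contain all literals, and write $Q_\ell=\{x:\ell\in L(x)\subseteq V\}$. While some $\ell\in V$ has $D(Q_\ell)<1/(2N)$, delete it from $V$. The set $\{x:L(x)\subseteq V\}$ loses probability less than $1/2$ in total, so the final $V$ is nonempty.

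If $\ell$ is the first literal of $V$, then $Q_\ell$ is pure and has probability at least $1/(2N)$. Choose $\ell\in V$ uniformly and apply Lemma 2 to $1_{Q_\ell}$. ∎

## 5 Hiding the Parity of a Maximum

In the hard distribution, each example turns on $w$ variables. Every variable has an integer position, and the label is the parity of the largest position present. We begin by making the label independent of any small set of these positions. Throughout Sections 5–7, let
$$j=\lfloor\kappa\sqrt w\rfloor .$$

**Lemma 4** *For all integers $w,b\ge1$ there is a random pair $(u,z)\in\{0,\dots,b\}^w\times\{\pm1\}$ such that:*

1. *$z$ is uniform, and is independent of $(u_i)_{i\in I}$ for every set $I$ of at most $j$ coordinates;*
2. *$\Pr[z\ne(-1)^{\max_iu_i}]\le2^{-b}$.*

**Proof:** For signed measures on tuples, write $\equiv$ for equality of all marginals on at most $j$ coordinates. This includes equality of total mass.

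By the approximate degree bound and linear programming duality, there is a signed measure $\psi\equiv0$ on $\{0,1\}^w$ with $\psi(0)>\|\psi\|_1/3$. Scale it so that $\psi(0)=1$. Write $\psi=\beta_0+\beta-\alpha$, where $\beta_0$ is the unit mass at $0$ and $\alpha,\beta\ge0$ have disjoint supports avoiding $0$. Their total masses satisfy $|\alpha|+|\beta|<2$ and $|\alpha|=1+|\beta|$. Thus $|\beta|<1/2$.

For $k=1,\dots,b$, consider the map that sends $(u,v)$ to the tuple obtained from $u$ by writing $k$ wherever $v_i=1$. Let $\alpha_k$ and $\beta_k$ be the images of $\beta_{k-1}\times\alpha$ and $\beta_{k-1}\times\beta$ under this map. Both are supported on tuples with maximum $k$, and $|\beta_k|\le2^{-k}$.

For fixed $u$, the map acts on each coordinate of $v$ separately. Hence $\alpha\equiv\beta_0+\beta$ implies $\alpha_k\equiv\beta_{k-1}+\beta_k$. Putting $\alpha_0=\beta_0$ and telescoping gives
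$$\sum_{k=0}^b(-1)^k\alpha_k+(-1)^{b+1}\beta_b\equiv0 .$$

Attach to each measure in this sum the value of $z$ given by its sign, add the resulting nonnegative measures on pairs $(u,z)$, and normalize. The displayed identity is the first assertion. The total mass before normalizing is at least $1$, and only $\beta_b$ has the wrong sign. This gives the second assertion. ∎

## 6 Decision Lists Have Weak Sample Complexity $\Omega(n)$

Fix a constant $w_0\ge2$ such that $j\ge1$ for $w\ge w_0$.

**Theorem 5** *For all sufficiently large $n$ and every integer $w$ with $w_0\le w\le n^{1/100}$, there are a decision list $c$ and a distribution $D$ with the following property. If the variables of $(c,D)$ are renamed by a uniformly random permutation, then every algorithm using*
$$m\le\frac{n}{25\,w^{5/2}}$$
*examples has expected edge at most $n^{-j/200}$.*

The idea is as follows. After renaming, the learner sees only the shape of the hypergraph formed by the examples. Nearly all of its vertices lie in small trees. We translate the pattern of Lemma 4 by a slowly varying random amount, so that these trees have almost the same distribution at nearby positions. The view of one variable of the test example then depends on its place in the pattern only with probability $n^{-\Omega(1)}$. To learn anything about the test label, this must happen for more than $j$ variables at once.

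**Proof:** Since examples can be ignored, assume $m=\lfloor n/(25w^{5/2})\rfloor$. Then $m\ge n^{0.9}$. All estimates below are uniform in $w$.

*The construction.* Set
$$b=\lceil n^{1/20}\rceil,\qquad \Lambda=n^{1/5},\qquad T=\lceil n^{1/4}\rceil,\qquad B=\Big\lfloor\frac n{5wT}\Big\rfloor\ge n^{0.73}.$$
Let $\rho$ be the distribution on $\mathbb Z$ with $\rho(t)\propto\exp(-\max\{|t|-T,0\}/\Lambda)$. Then
$$\rho(t)\le\frac1{2T},\qquad e^{-1/\Lambda}\le\frac{\rho(t+1)}{\rho(t)}\le e^{1/\Lambda},\qquad \sum_{|t|>2T}\rho(t)\le e^{-n^{1/20}}. \tag{1}$$

A *vertex* is a triple $(i,p,k)\in[w]\times\mathbb Z\times[B]$. We call $i$ its *slot* and $p$ its *position*. To generate an *ideal example*, independently draw a center $t\sim\rho$, a pair $(u,z)$ from Lemma 4, and uniform $k_1,\dots,k_w\in[B]$. The example is the hyperedge
$$\{(i,\ t+u_i,\ k_i):i\in[w]\},\qquad\text{with label }(-1)^tz .$$

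There are $wB(4T+b+1)\le n$ vertices with positions in $[-2T,2T+b]$. Identify them with distinct variables. The list $c$ tests these variables in order of decreasing position, with sign $(-1)^p$ at position $p$, and has default $+1$. Let $D$ be the distribution of the indicator vector of the ideal hyperedge, replaced by the zero vector when $|t|>2T$. By Lemma 4 and (1), a labeled example of $(c,D)$ agrees with the ideal one except with probability $2^{-b}+e^{-n^{1/20}}$.

*What the learner sees.* Before renaming, regard the training sample as a labeled multi-hypergraph $G$, and the test point as a set of vertices $x$. Let $F(G,x)\in[-1,1]$ be the learner's prediction, averaged over its coins, the renaming, and a random ordering of the sample. Reordering independent, identically distributed examples does not change their law. So the expected edge is $\mathrm E[yF(G,x)]$, where $y$ is the test label.

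Because the renaming is uniform, $F$ depends only on the isomorphism class of $(G,x)$, ignoring vertices that occur in neither. Set $F=0$ on any class that cannot occur. We now replace all $m+1$ examples by ideal ones. This changes $\mathrm E[yF(G,x)]$ by at most
$$2(m+1)\big(2^{-b}+e^{-n^{1/20}}\big). \tag{2}$$

*Types.* Let $s$ be the integer with
$$(9w)^s\le n^{1/20}<(9w)^{s+1},$$
so that $1\le s\le\ln n$. A component of $G$ is *small* if it has at most $s$ hyperedges, in which case it has at most $sw$ vertices. A component with $r$ hyperedges is a *tree* if it has $1+r(w-1)$ vertices. An isolated vertex is a small tree.

If the component of $v$ is a small tree, the *type* of $v$ is the isomorphism class of that tree rooted at $v$. Here isomorphisms preserve slots and labels, but not positions. Other vertices have no type.

Let $\mathcal T_i$ be the set of possible types rooted in slot $i$. A type can be encoded by listing, in breadth-first order, the number of child hyperedges of each label at each vertex. After padding with zeros, this is a list of $2sw$ nonnegative integers with sum at most $s$. Therefore
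$$|\mathcal T_i|\le\binom{2sw+s}{s}\le(9w)^s\le n^{1/20}. \tag{3}$$

Put $\theta_t=m\rho(t)/B$. Then $\theta_t\le3mw/n$, and the bound on $m$ gives
$$e\,w\,\theta_t\le(9w)^{-1/2}. \tag{4}$$
Consider the random rooted tree in which each vertex independently has Poisson$(\theta_t/2)$ child hyperedges of each label. Each such hyperedge brings one new vertex in every other slot. If $\tau$ has $r$ hyperedges and $\nu$ vertices, induction on depth shows that this process produces $\tau$ with probability
$$q_t(\tau)=\frac{(\theta_t/2)^r\,e^{-\nu\theta_t}}{|\mathrm{Aut}\,\tau|}.$$
If the process has more than $s$ hyperedges, then at least $s+1$ are born to the first $sw$ vertices explored. Comparing with a Poisson$(sw\theta_t)$ variable and using (4),
$$1-\sum_{\tau\in\mathcal T_i}q_t(\tau)\le\frac{(sw\theta_t)^{s+1}}{(s+1)!}\le(ew\theta_t)^{s+1}\le n^{-1/40}. \tag{5}$$

The next two lemmas show that $q_t$ describes all of the positions $t,\dots,t+b$.

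**Lemma 6** *If $v$ has slot $i$ and position in $[t,t+b]$, then for every $\tau\in\mathcal T_i$,*
$$\Pr[v\text{ has type }\tau]\ge(1-n^{-1/10})\,q_t(\tau).$$

**Proof:** Fix a tree representing $\tau$, with $r$ hyperedges and $\nu$ vertices. Let $\phi$ range over slot-preserving maps of its vertices into our vertex set that send the root to $v$. Let $W(\phi)$ be the product, over the labeled hyperedges of the tree, of the probability that an ideal example equals the image of that hyperedge. If $W(\phi)>0$, every position in the image is within $(s+1)b$ of $t$.

Take a vertex with slot $i'$ and such a position $p$. Since $j\ge1$, the sign $z$ is uniform and independent of $u_{i'}$. So the probability that an ideal example contains this vertex and has a prescribed label is
$$\frac1{2B}\sum_{a=0}^b\rho(p-a)\Pr[u_{i'}=a].$$
By (1), this is within a factor $e^{\pm\xi}$ of $\rho(t)/(2B)$, where $\xi=(s+2)b/\Lambda$. Summing out the tree from the leaves toward the root gives
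$$\sum_\phi W(\phi)\ge\Big(\frac{e^{-\xi}\rho(t)}{2B}\Big)^r .$$
The weight $W(\phi)$ does not depend on the third coordinates of the image vertices. Hence non-injective maps account for at most a fraction $\nu^2/B$ of this sum.

Suppose $\phi$ is injective and $W(\phi)>0$. A single example meets its image with probability at most $\zeta=\nu e^\xi\rho(t)/B$. The component of $v$ is exactly this labeled copy of the tree if $r$ examples form its hyperedges and the others avoid it. That event has probability at least
$$m(m-1)\cdots(m-r+1)\,W(\phi)\,(1-\zeta)^m .$$
Distinct copies give disjoint events, and each copy arises from $|\mathrm{Aut}\,\tau|$ maps.

By (4), $\nu\theta_t\le s$. Since $m\zeta=\nu\theta_te^\xi$, we have $(1-\zeta)^m\ge\exp(-\nu\theta_t-O(s\xi+s^2/m))$. Combining these estimates,
$$\Pr[v\text{ has type }\tau]\ge q_t(\tau)\Big(1-O\Big(s\xi+\frac{s^2}m+\frac{s^2w^2}B\Big)\Big).$$
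The relative error is $O(n^{-3/20}\log^2n)$. ∎

Let $\mu_{i,p}(\tau)$ be the fraction of the $B$ vertices with slot $i$ and position $p$ that have type $\tau$ in $G$.

**Lemma 7** *With probability at least $1-e^{-n^{1/10}}$, the following holds for all $i\in[w]$ and all $|t|\le2T$:*
$$\sum_{\tau\in\mathcal T_i}\ \min_{0\le a\le b}\mu_{i,t+a}(\tau)\ge1-2n^{-1/40}. \tag{6}$$

**Proof:** Adding a hyperedge can create, change or destroy the type of a vertex only if that vertex was in one of the at most $w$ small components met by the hyperedge. Thus replacing one example changes $B\mu_{i,p}(\tau)$ by at most $2sw^2$. By bounded differences, this count falls more than $n^{0.6}$ below its mean with probability at most
$$\exp\!\big(-n^{1.2}/(2ms^2w^4)\big)\le e^{-n^{0.15}}.$$

Take a union bound over the at most $n^{21/20}$ relevant triples $(i,p,\tau)$. Outside the exceptional event, Lemma 6, (3) and (5) bound the sum in (6) from below by
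$$(1-n^{-1/10})(1-n^{-1/40})-n^{1/20}\,n^{0.6}/B\ \ge\ 1-2n^{-1/40}.\qquad∎$$

*Coupling the test example.* Fix a sample $G$ satisfying (6), and fix the center $t$ of the test example, with $|t|\le2T$.

Independently for each slot $i$, draw *candidates* $v_{i,0},\dots,v_{i,b}$, where $v_{i,a}$ is uniform among the vertices with slot $i$ and position $t+a$. Within a slot we couple them as follows. For each $\tau$, with probability $\min_a\mu_{i,t+a}(\tau)$, choose every candidate uniformly among the vertices of type $\tau$ at its position. With the remaining probability, use the residual distributions.

Now draw $(u,z)$ independently of all the candidates. The hyperedge $x(u)=\{v_{i,u_i}:i\in[w]\}$, with label $(-1)^tz$, has exactly the conditional distribution of the test example.

Call a slot *split* if its candidates do not have a common type. By (6), this has probability at most $2n^{-1/40}$. Say that two distinct slots *clash* if they have candidates in the same small component. A slot is *bad* if it is split or clashes with another slot. Which slots are bad depends only on the candidates.

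Suppose slot $i$ is not bad, and take two of its candidates. Their rooted components are isomorphic. If the components are different, exchange them by this isomorphism. If they are the same, apply the isomorphism to that component. In either case we get an automorphism of $G$ that maps one candidate to the other and fixes all candidates of all other slots. Thus changing $u_i$ does not change $F(G,x(u))$.

Once the candidates are fixed, $F(G,x(u))$ therefore depends only on the coordinates of $u$ in bad slots. If at most $j$ slots are bad, Lemma 4 gives
$$\mathrm E_{u,z}[\,zF(G,x(u))\,]=0. \tag{7}$$

It remains to bound the probability of more than $j$ bad slots. Properly two-color a spanning forest of the clash graph. Every slot that clashes then has a neighbor of the other color. Let $j'=\lceil(j+1)/2\rceil$. If more than $j$ slots are bad, some color contains $j'$ of them. So there is a set $I$ of $j'$ slots, each of which is split or clashes with a slot *outside* $I$.

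Fix $I$ and condition on the candidates outside it. The small components containing those candidates have at most $(b+1)sw^2$ vertices in total. The slots in $I$ are independent, and each is split or has a candidate among these vertices with probability at most
$$2n^{-1/40}+(b+1)^2sw^2/B\le3n^{-1/40}.$$
Summing over $I$, the probability of more than $j$ bad slots is at most
$$(3wn^{-1/40})^{j'}\le n^{-j'/100}\le n^{-(j+1)/200}.$$

Combine this with (7), and restore the errors from (1), (2) and Lemma 7. The expected edge is at most $n^{-(j+1)/200}+e^{-n^{1/25}}$. Since $j\le n^{1/100}$, this is at most $n^{-j/200}$ for large $n$. This proves Theorem 5. ∎

Theorem 1(a) follows by taking $w=\lfloor(n/(25m))^{2/5}\rfloor$. In the stated range of $m$, with $\epsilon_0$ small enough, we have $w_0\le w\le n^{1/100}$ and $j=\Omega((n/m)^{1/5})$.

**Corollary 8** *Let $p$ be a polynomial. Suppose that for every decision list and distribution, an algorithm achieves accuracy $\frac12+\frac1{p(n)}$ with probability at least $1/p(n)$. Then it uses $\Omega(n)$ random examples. The weak sample complexity of decision lists is $\Theta(n)$, with either deterministic or randomized hypotheses.*

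**Proof:** If the algorithm uses $m$ examples, Lemma 2 gives $\gamma_n(m+1)\ge4/p(n)^3$. Choose a constant $w$ such that $n^{-j/200}<4/p(n)^3$ for large $n$. Theorem 5 then forces $m+1>n/(25w^{5/2})$.

For the upper bound, giving the rules geometrically decreasing weights shows that every decision list is a halfspace. The Vapnik-Chervonenkis dimension is therefore at most $n+1$, and a consistent list found from $O(n)$ examples suffices [4, 18]. ∎

## 7 Consequences for Wider Lists and for Testing

**Corollary 9** *For fixed $k$, the weak sample complexity of $k$-decision lists is $\Theta(n^k)$. The lower bound also holds for inverse-polynomial expected edge.*

**Proof:** These lists are halfspaces over $O(n^k)$ features, which gives the upper bound.

For the lower bound, form $k$ blocks of $n'=\lfloor n/k\rfloor$ variables. An *address* turns on exactly one variable in each of the first $k-1$ blocks. For each of the $(n')^{k-1}$ addresses, place an independently renamed copy of the pair from Theorem 5 on the last block. Conjoin each of its rules, through the default, with the $k-1$ variables of the address. Concatenating these lists gives a $k$-decision list. An example consists of a uniform address and a point drawn from the corresponding copy.

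Fix $w$, and suppose $m\le(n')^k/(50w^{5/2})$. By a Chernoff bound, except with probability $e^{-\Omega(n)}$, at most $n'/(25w^{5/2})$ training examples share the address of the test example. Condition on all the addresses, and on the copies and examples at the other addresses. What remains is a learner for one copy. The expected edge is therefore at most $(n')^{-j/200}+e^{-\Omega(n)}$. Since $w$ can be any large constant, Lemma 2 completes the proof. ∎

The next corollary recovers the lower bound of [8] for constant distance, with the positive instances restricted to decision lists.

**Corollary 10** *Under an arbitrary unknown distribution, $\Omega(n)$ random examples are needed to distinguish, with probability $2/3$, a decision list from a function at distance at least $1/3$ from every halfspace.*

**Proof:** Fix $w\ge5$ with $j\ge400$. Draw $m=\lfloor n/(25w^{5/2})\rfloor$ examples from the randomly renamed pair of Theorem 5. For each $i$,
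$$\mathrm E\,\big|\mathrm E[y_i\mid x_1,\dots,x_m,y_1,\dots,y_{i-1}]\big|\le n^{-2},$$
because the sign of the inner expectation is a prediction for $x_i$ computed from the other examples. Replace the labels by fair coins one at a time, from last to first. This changes the law of the sample by at most $m/n^2$ in total variation.

Every point has probability at most $n^{-3}$ under $D$: a nonzero point has probability at most $B^{-w}$, and the zero vector is covered by (1). So the sample has no repeated point with probability $1-o(1)$. In that case, fair coins have the same law as the values of a uniformly random function.

By Hoeffding's inequality, such a function is within $1/3$ of a given halfspace with probability $e^{-\Omega(n^3)}$. There are only $2^{O(n^2)}$ halfspaces on the cube, so it is far from all of them with probability $1-o(1)$. The two cases thus give samples at total variation distance $o(1)$. ∎

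## 8 Every Linear Sample Gives an Edge

We now show that a small linear sample can substitute for knowledge of $D$ in Theorem 3. The first algorithm is efficient and works by localization.

**Theorem 11** *For $1\le m\le n$, a polynomial-time algorithm obtains expected edge $n^{-O(n/m)}$ for decision lists from $m$ unlabeled examples and one labeled example.*

**Proof:** Let $\lambda=\lfloor N/(m+1)\rfloor+1$. An *assignment* gives each example $x_i$ a set $M_i\subseteq L(x_i)$ of at most $\lambda$ literals, with these sets disjoint. It is *maximum* if it uses as many literals as possible.

For a set $J$ of literals, consider the assignments for the sample that avoid $J$. Let $V_J$ consist of $J$ together with the literals used by every such assignment of maximum size. This set can be computed by bipartite matching.

The algorithm chooses a uniformly random sequence of $\lambda$ literals. Let $J$ be its set of entries, and let $\ell$ be its initial entry. The algorithm applies Lemma 2 to the indicator of
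$$Q=\{x:\ell\in L(x)\subseteq V_J\}.$$
This set is pure whenever $\ell$ is the first literal of $V_J$.

We claim that among any $m+1$ points $x_0,\dots,x_m$, some point lies in a pure set $Q$ that the algorithm can build from the other $m$.

Fix a maximum assignment $M$ for all $m+1$ points. Draw an arc from each literal of $M_i$ to each literal of $L(x_i)$. Let $V$ be the set of literals from which no unused literal is reachable, counting paths of length zero. Any literal outside $V$ can be freed without changing any $|M_i|$: along a simple path to an unused literal, each holder exchanges its literal for the next.

Let $R=\{i:L(x_i)\subseteq V\}$. Every literal of $V$ is used, and its holder is in $R$. Every $i\notin R$ has $|M_i|=\lambda$, since otherwise we could free a literal of $L(x_i)\setminus V$ and enlarge the assignment. As $\lambda(m+1)>N$, the set $R$ is nonempty, and hence so is $V$.

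Let $\ell$ be the first literal of $V$, let $i$ be its holder, and put $J=M_i\subseteq V$. Delete $x_i$ and $J$. In any assignment for what remains, literals outside $V$ can go only to examples outside $R$. Its size is therefore at most
$$|V\setminus J|+\lambda\,(m+1-|R|).$$
The restriction of $M$ attains this bound. So every maximum assignment for the reduced problem uses all of $V\setminus J$.

Each literal outside $V$ can still be freed, since its path avoids $V$ and hence involves neither $x_i$ nor $J$. Thus the set $V_J$ computed from the other $m$ points equals $V$. Since $\ell\in J\subseteq L(x_i)\subseteq V$, the claim follows.

By symmetry, a fresh point has this property relative to the sample with probability at least $1/(m+1)$. The algorithm picks a suitable sequence with probability at least $N^{-\lambda}$. Hence $\mathrm E|\operatorname{edge}(1_Q)|\ge N^{-\lambda}/(m+1)$, and Lemma 2 gives the theorem. ∎

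To improve the exponent, we choose a suitable set $V$ without guessing $J$. We make no claim about running time from here on.

**Lemma 12** *Let $m\ge1$ and $\lambda=\lceil N/m\rceil$. From $m$ unlabeled examples one can choose a random subsample, with literal set $V$, such that the following holds. With probability at least $1/(8(m+1)^2)$, a fresh example $x_0$ satisfies*
$$|L(x_0)\setminus V|\le2\lambda\quad\text{and}\quad L(x_0)\text{ contains the first literal of }V\cup L(x_0). \tag{8}$$

**Proof:** Put $K=4(m+1)$. For a set $R$ of indices, let
$$U(R)=\bigcup_{i\in R}L(x_i),\qquad \omega(R)=K^{|R|-|U(R)|/\lambda}.$$
Choose $R\subseteq[m]$ with probability proportional to $\omega(R)$, and let $V=U(R)$.

For the analysis, choose $R^+\subseteq\{0,\dots,m\}$ in the same way. The empty set has weight $1$ and the full set has weight at least $K$. So $R^+$ is empty with probability at most $1/4$.

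Call a literal *private* to $i\in R^+$ if it lies in $L(x_i)\setminus U(R^+\setminus\{i\})$. If $i$ has more than $2\lambda$ private literals, removing $i$ multiplies the weight by at least $K$. For each $i$, this event therefore has probability at most $1/K$.

It follows that with probability at least $1/2$, the set $R^+$ is nonempty and each of its members has at most $2\lambda$ private literals. One member contains the first literal of $U(R^+)$. By symmetry, with probability at least $1/(2(m+1))$, we have $0\in R^+$ and (8) holds with $V=U(R^+\setminus\{0\})$.

Finally, $\omega(S\cup\{0\})\le K\omega(S)$ for every $S\subseteq[m]$, and the normalizing sum for $R^+$ is at least that for $R$. So for any fixed points,
$$\Pr[R=S]\ge\Pr[R^+=S\cup\{0\}]/K .$$
The lemma follows. ∎

Call a literal *leading* if no literal of $V$ precedes it. Under (8), the first literal of $L(x_0)$ is leading.

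**Proof of Theorem 1(b):** It suffices to prove the bound with $m+1$ examples, for $1\le m\le n$. Choose $V$ by Lemma 12, put $k=2\lambda$, and define
$$A_\ell=\{x:\ell\in L(x),\ |L(x)\setminus V|\le k\}.$$
Then
$$\mathrm E\sum_{\ell\text{ leading}}D(A_\ell)\ge\frac1{8(m+1)^2}. \tag{9}$$

For $x\in A_\ell$, let $\sigma(x)$ be a table of length $k$ listing $L(x)\setminus V$ by variable index, padded with blanks. If $\ell$ is leading, then $c(x)$ is the sign of the first literal among $\ell$ and the entries of $\sigma(x)$. Apply minimum finding, with blanks ranked last. This gives a function $P$ on all tables such that $|P|\le1$ and $c(x)P(\sigma(x))\ge1/2$ on $A_\ell$. Moreover, $P$ is a linear combination of functions of at most $d=O(\sqrt k)$ entries.

A *pattern* $\pi$ specifies nonblank values for at most $d$ entries. There are at most $H=(kN+1)^d$ patterns. By inclusion and exclusion,
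$$P(\sigma)=\sum_\pi a_\pi\,1[\sigma\text{ matches }\pi].$$
Here $a_\pi$ is the alternating sum of $P$ over the tables that keep a subset of the entries of $\pi$ and are blank elsewhere. Thus $|a_\pi|\le2^d$. Writing $Q_{\ell,\pi}=\{x\in A_\ell:\sigma(x)\text{ matches }\pi\}$, we obtain for every leading $\ell$
$$\tfrac12D(A_\ell)\le2^d\sum_\pi|\operatorname{edge}(1_{Q_{\ell,\pi}})| .$$

The learner chooses $\ell$ and $\pi$ uniformly. It does not need to know $P$. By (9),
$$\mathrm E|\operatorname{edge}(1_{Q_{\ell,\pi}})|\ge\frac1{16(m+1)^2\,2^dNH}=n^{-O(\sqrt{n/m})}.$$
Lemma 2 completes the proof. ∎

The final assertion of Theorem 1 follows from (a), (b) and the monotonicity of $\gamma_n$.

## 9 The Power of Membership Queries

A *membership query* returns $c(x)$ for a point $x$ chosen by the learner. The parity lower bound of [11] survives such queries. Our bound on the expected edge does not.

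**Theorem 13** *For decision lists under an unknown distribution, $O(n\log\log n/\log n)$ random examples and membership queries give expected edge $n^{-O(1)}$.*

**Proof:** Let $m=\lceil n\log\log n/\log n\rceil$, and choose $V$ by Lemma 12. Then $\lambda=O(\log n/\log\log n)$. If the chosen subsample is empty, output $0$. This cannot happen under (8), since $n+1>2\lambda$.

Otherwise, guess a literal $\ell$. Take a point of the subsample and make $\ell$ true in it, obtaining a point $x^*$ with $\ell\in L(x^*)\subseteq V\cup\{\ell\}$. Query $x^*$. Then choose $m$ distinct variables at random, and query each of the $m$ points obtained from $x^*$ by flipping one of them. Call the literal made true by a flip *safe* if the flip leaves $\ell$ true and does not change the label. Let $S$ be the set of safe literals, and apply Lemma 2 to the indicator of
$$Q=\{x:\ell\in L(x)\subseteq V\cup\{\ell\}\cup S\}.$$

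If $\ell$ is leading, then $c(x^*)$ is the sign of $\ell$. Each safe literal then either follows $\ell$ or has the same sign, so $Q$ is pure.

Suppose that $x_0$ satisfies (8) and that $\ell$ is its first literal. The set $L(x_0)\setminus(V\cup\{\ell\})$ has at most $2\lambda$ literals. Each is false at $x^*$, follows $\ell$, and is not the negation of $\ell$. It is therefore found safe if its variable is chosen. All of these variables are chosen with probability at least
$$\Big(\frac{m-2\lambda}n\Big)^{2\lambda}\ge(\log n)^{-2\lambda}=n^{-O(1)},$$
and in that case $x_0\in Q$. Multiplying by the probability of (8), and by $1/N$ for the guess of $\ell$, gives $\mathrm E|\operatorname{edge}(1_Q)|\ge n^{-O(1)}$. ∎

## 10 Toward the Exact Learning Curve

Theorem 1 determines exactly which growth rates of the sample size give an inverse-polynomial expected edge, but it does not determine the exponent. For $m=\epsilon n$ with $\epsilon$ small, the exponent lies between constant multiples of $\epsilon^{-1/5}$ and $\epsilon^{-1/2}$. Our lower-bound argument needs the sample hypergraph to consist mostly of small trees, which limits $w$ to about $\epsilon^{-1/2}$. An exponent beyond $\epsilon^{-1/4}$ would therefore seem to need a different construction.

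Two other questions remain open. One is whether $\epsilon n$ examples suffice for every $\epsilon>0$ when constant confidence is required. The other is how far below $n\log\log n/\log n$ membership queries can reduce the cost.
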